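# Distributed Online Linear Quadratic Control without a Communication Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online linear quadratic (LQ) control, identical linear time-invariant (LTI) systems receive private, adversarially varying quadratic costs. Each system must compete with the best centralized controller for the sum of all costs. Existing algorithms do so by exchanging parameters in every round. We remove the channel. An agent sees only its own costs and the states in its neighborhood, so it can inform others only by disturbing its own noisy plant, and the disturbance is charged to its regret. We determine the minimax regret of this problem when the network cost is uniformly positive definite. For every nontrivial stabilizable plant and every fixed connected network with at least two agents, it is $\Theta(\log^3T)$, where $T$ is the horizon. The algorithm signals at a few random times and uses the signals for short control corrections, whose expected gain pays for both stale information and large signals. The lower bound hides a slowly decorrelating cost process among the agents and uses Hilbert's inequality to show that signalling it does not pay.

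## I. Introduction

Online LQ control asks for a controller that performs well when the cost matrices change arbitrarily and are revealed only after each action [2]. Chang and Shahrampour [1] posed this problem for a network of identical systems, each of which sees only its share of the cost. They obtained $O(\sqrt T)$ individual regret by sending a matrix over every link in every round.

Some information has to cross the network, since an agent that knows only its own share may optimize the wrong objective. It is less clear that this requires a channel. Identical agents know each other's dynamics, and in a vehicle formation or a mobile sensor network they can often measure each other's states. An agent can therefore signal by moving. Every bit sent in this way must overcome the process noise, so it costs control effort. Known tradeoffs suggest that the resulting regret is polynomial. With $S$ communication rounds, the known lower bound for strongly convex losses is of order $T/S$ [10], and charging a constant per round gives $\sqrt T$. Even the rate $T/S^2$ of a centralized learner that switches $S$ times [12] would give only $T^{1/3}$.

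In this paper, we show that the correct order is $\log^3T$. We keep the dynamics and the regret of [1], and add the assumption that the average cost matrix is uniformly positive definite. On a graph with $m$ agents, diameter $\Delta$ and maximum degree $d_{\max}$, we give a channel-free algorithm with individual regret
$$O\big(m\log m\,\log^3T+m\Delta\log^2T\log\log T\big).$$
We also prove that every channel-free algorithm has regret $\Omega(m\log^3T/d_{\max})-O(m)$. For bounded-degree graphs and large $T$, the two bounds agree up to the factor $\log m$.

### A. Related Work

**Distributed Online Control:** The work [1] was extended to unknown dynamics [3], adversarial disturbances [4] and spectral controllers [5]. These methods exchange parameters throughout the online phase, and their regret bounds are of order $\sqrt T$ or larger. They do not assume uniform curvature.

**Online LQ Control:** For a single system, strongly convex costs allow polylogarithmic regret [6]. Riccati updates give logarithmic regret under a boundedness condition [7]. Our nominal gain is of this follow-the-leader type. We analyze it with the gradient dominance inequality of [9], and we add a one-step disturbance-action term [8].

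**Online Learning with Little Communication:** With communication in every round, logarithmic regret is known for decentralized strongly convex [10] and exp-concave [11] optimization. Lower bounds such as the $\Omega(T/S)$ bound of [10] keep the losses constant between communication times, and so treat those times as known to the adversary. Our times are random. Unlike the lazy learners of [12], our agents also bet on short-term persistence of the gradients. Telescoping second moments over dyadic scales, with a randomly placed window, appears in selective prediction [13], [14].

**Implicit Communication:** Signalling through a plant goes back to Witsenhausen [15]. Chen and Gündüz [16] recently used it to convey a target state in decentralized LQG control. We know of no earlier regret guarantee for such signalling under adversarial costs. Our signalling layer combines three existing ideas:

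1. Feedback codes that spend energy only on correcting errors [17], [18].
2. Modular and hashed computation of sums [19], [20].
3. Debiasing by random truncation [21].

## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, Frobenius norm of a matrix |
| $\lVert\cdot\rVert_2$, $\lVert\cdot\rVert_\infty$ | Spectral norm, largest absolute entry |
| $X\bullet Y$ | $\mathrm{Tr}(X^\top Y)$ |
| $\lVert v\rVert_{L^2}$ | $(\mathrm E\lVert v\rVert^2)^{1/2}$ |
| $\log$, $\ln$ | Binary and natural logarithms |

The letter $c$ and the symbols $\lesssim$, $\gtrsim$, $O(\cdot)$ involve positive constants that depend only on the parameters $(A,B,W,C,\mu,\kappa,\gamma)$ introduced below. They do not depend on $T$, $m$ or the graph.

### B. Distributed Online LQ Control without a Channel

There are $m\ge2$ agents, with dynamics
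$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_{i,t},\qquad x_{i,1}=w_{i,0}.$$
Here $x_{i,t}\in\mathbb R^d$ and $u_{i,t}\in\mathbb R^k$, and the vectors $w_{i,t}\sim\mathcal N(0,W)$ are independent with $W\succ0$. The pair $(A,B)$ is stabilizable. We assume $A\ne0$ and $B\ne0$, since otherwise $u=0$ is optimal for all costs. We write $z_{i,t}=(x_{i,t},u_{i,t})$.

After acting in round $t$, agent $i$ learns $L_{i,t}=\mathrm{diag}(Q_{i,t},R_{i,t})\succeq0$, where $\mathrm{Tr}(Q_{i,t}),\mathrm{Tr}(R_{i,t})\le C$. We assume that the average $\bar L_t=\frac1m\sum_iL_{i,t}=\mathrm{diag}(\bar Q_t,\bar R_t)$ lies in
$$\mathcal C=\{\mathrm{diag}(Q,R)\succeq\mu I:\ \mathrm{Tr}(Q)\le C,\ \mathrm{Tr}(R)\le C\},$$
where $0<\mu<C/\max\{d,k\}$. This set is convex and compact, and has nonempty interior among symmetric block-diagonal matrices. The cost sequence is otherwise arbitrary. As in [2], it is fixed before the process starts.

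**Network Structure:** The agents are the vertices of a connected undirected graph, and $\mathcal N_i$ is the set of neighbors of $i$. An algorithm is *channel-free* if $u_{i,t}$ is a measurable function of:

- the agent's own past costs $L_{i,1},\dots,L_{i,t-1}$;
- the states $x_{j,1},\dots,x_{j,t}$ for $j\in\mathcal N_i\cup\{i\}$;
- a random seed, shared before the start and independent of the costs and the noise.

The inputs and costs of other agents are never observed. The graph, the horizon and the model parameters are known.

**Centralized Benchmark:** For a gain $K$, let $z^K_t$ be the trajectory of one system under $u_t=Kx_t$, and let
$$J_T(K)=m\,\mathrm E\sum_{t=1}^T(z_t^K)^\top\bar L_tz_t^K.$$

**Regret Definition:** Following [1], the whole network cost is evaluated along the trajectory of agent $j$:
$$J_T^j(\mathcal A)=m\,\mathrm E\sum_{t=1}^Tz_{j,t}^\top\bar L_tz_{j,t},\qquad \mathrm{Regret}_T^j(\mathcal A)=J^j_T(\mathcal A)-\inf_{K\in\Pi}J_T(K).$$
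The expectation is over the noise and the seed, and $\Pi$ is the class of $(\kappa,\gamma)$-strongly stable gains. The minimax regret is
$$\mathfrak R_T=\inf_{\mathcal A\text{ channel-free}}\ \sup_{\text{costs}}\ \max_{j\in[m]}\mathrm{Regret}^j_T(\mathcal A).$$

### C. Strong Stability and Riccati Gains

**Definition 1** (Strong Stability [2]). For $\kappa\ge1$ and $0<\gamma<1$, a gain $K$ is $(\kappa,\gamma)$-strongly stable if $\|K\|_2\le\kappa$ and $A+BK=UYU^{-1}$, where $\|Y\|_2\le1-\gamma$ and $\|U\|_2\|U^{-1}\|_2\le\kappa$.

For a stabilizing gain $K$ with $F=A+BK$, and a symmetric matrix $L=\mathrm{diag}(Q,R)$, define
$$X_K=\sum_{l\ge0}F^lW(F^l)^\top,\qquad P_K(L)=\sum_{l\ge0}(F^l)^\top(Q+K^\top RK)F^l,$$
$$f(K;L)=(Q+K^\top RK)\bullet X_K=P_K(L)\bullet W,\qquad g(K;L)=RK+B^\top P_K(L)F.$$
Thus $f$ is the steady-state cost and $g$ is half of its natural gradient. Both are linear in $L$.

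For $\Theta\in\mathcal C$, let $K(\Theta)$ be the gain given by the algebraic Riccati equation. It is classical [22] that $K(\Theta)$ minimizes $f(\cdot;\Theta)$ over stabilizing gains, depends smoothly on $\Theta$, and satisfies
$$g(K(\Theta);\Theta)=0.\tag{1}$$
The Riccati solutions $P$ are bounded on $\mathcal C$, and satisfy $P\succeq\mu I$ and $F^\top PF\preceq P-\mu I$. Taking $U=P^{-1/2}$ shows that these gains are strongly stable with common parameters. We take $\kappa$ large enough and $\gamma$ small enough that $\Pi$ contains all of them.

For $Z\in t\mathcal C$ with $t\ge0$, let $\phi(Z)$ be the minimum of $f(\cdot;Z)$ over stabilizing gains.

**Lemma 1** (Gradient Dominance, cf. [9]). There is a constant $c_1$ such that, for every stabilizing $K$, every $t>0$ and every $Z\in t\mathcal C$,
$$f(K;Z)-\phi(Z)\le\frac{c_1}{t}\|g(K;Z)\|^2.$$

## III. Algorithm and Theoretical Results

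We first describe the algorithm and then state the two bounds. All proofs are in the Appendix.

### A. Algorithm

Let $T\ge\max\{m,16\}$ and $\Lambda=\lceil\log T\rceil$. Since $B\neq0$, there are $a\in\mathbb R^d$ and $e\in\mathbb R^k$ with $a^\top Be=1$ and $a^\top Wa=1$. Agent $i$ applies
$$u_{i,t}=K_tx_{i,t}+M_tW^{-1}\tilde w_{i,t-1}+e\,s_{i,t},\tag{2}$$
where $\tilde w_{i,0}=x_{i,1}$ and
$$\tilde w_{i,t}=x_{i,t+1}-(A+BK_t)x_{i,t}-BM_tW^{-1}\tilde w_{i,t-1}=w_{i,t}+Be\,s_{i,t}.$$
The *gain* $K_t$ and the *correction* $M_t\in\mathbb R^{k\times d}$ are common to all agents, and the scalar $s_{i,t}$ is a *signal*. Agent $i$ and its neighbors can all compute
$$a^\top\tilde w_{i,t}=s_{i,t}+\zeta_{i,t},\qquad\zeta_{i,t}=a^\top w_{i,t}\sim\mathcal N(0,1).$$

**Sending a Bit:** One bit takes $\nu=\lceil\log\Lambda\rceil+1$ rounds. The sender and its neighbors maintain a common guess of the bit, initially $0$. In the $r$-th round, the signal is $2^r$ if the guess is wrong and $0$ otherwise. The guess is then flipped if $a^\top\tilde w_{i,t}>2^{r-1}$. An agent that is not sending uses $s_{i,t}=0$.

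**Lemma 2.** The signals $s_1,\dots,s_\nu$ used for one bit satisfy $\sum_r\|s_r\|_{L^2}\lesssim1$. The final guess is correct if $|\zeta_{i,t}|<\Lambda$ in the last round.

**Computing Sums:** Fix a spanning tree of depth at most $\Delta$. To add integers modulo $\mathsf M$, the agents pass partial sums to the root and pass the result back. We call $\lceil\log\mathsf M\rceil$ the *length* of this operation. Operations of total length $\lambda$ take at most $2\Delta\nu\lambda$ rounds, and each agent sends at most $2\lambda$ bits. In particular, integer matrices with entries $O(T)$ can be added exactly with total length $O(\Lambda)$.

Using exact sums throughout would cost an extra logarithm. The next lemma computes an average cheaply whenever the average is small, even if the local terms are large.

**Lemma 3.** Let $q>0$ be known to all agents. Suppose that agent $i$ holds $G_i\in\mathbb R^{k\times d}$ with $\|G_i\|\lesssim qT$, and let $G=\frac1m\sum_iG_i$. There is a randomized protocol, of total length $O(\Lambda)$ in every run, with the following properties. If all bits are received correctly, the agents obtain a common $\widehat G$ with
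$$\mathrm E\widehat G=G,\qquad\mathrm E\|\widehat G\|^2\lesssim\|G\|^2+q^2,\qquad\mathrm E[\text{total length}]\lesssim\log m+\frac{\|G\|^2}{q^2}.$$
Whatever bits are received, each agent's output has norm at most $qT^{O(1)}$.

**Slots and Blocks:** Time is divided into *slots* of $D=O(\Delta\Lambda\log\Lambda)$ rounds. We choose $D$ so that one exact sum, or one use of Lemma 3, fits in a slot, and so that $\kappa(1-\gamma)^{D/2}\le1$.

Slots are grouped into *blocks*. Set $t_1=0$. As long as $t_b<T$, block $b$ consists of the rounds $t_b+1,\dots,t_{b+1}$, where $t_{b+1}=t_b+\ell_b$. Its length is
$$\ell_b=D2^{H_b},\qquad H_b=\max\big\{H\in\mathbb Z_{\ge0}:\ D2^H\le\max\{D,\delta t_b/\Lambda\}\big\}.$$
The constant $\delta\in(0,1]$ is fixed in the proof. Throughout block $b$, the gain is $K_t=K^b:=K(\Theta_b)$, where $\Theta_b$ estimates the average of the past costs.

**Corrections:** For an interval $I$ inside block $b$, define
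$$G_{i,I}=g\Big(K^b;\sum_{t\in I}L_{i,t}\Big),\qquad G_I=\frac1m\sum_iG_{i,I}.$$
By Lemma 1, freezing the gain over the block loses about $\eta\|G_{\rm block}\|^2$, where $\eta=2c_1/t_b$. This can be almost linear in $t_b$, and the corrections are designed to earn it back.

Write $H=H_b$ and $\ell=\ell_b$. At *level* $h$, the block is partitioned into intervals of $2^h$ slots. For $h<H$, these form $n_h=2^{H-h-1}$ *sibling pairs* $(I^-,I^+)$, which are the left and right halves of the level-$(h+1)$ intervals. Let $\mathcal S_h$ be the sum of $\|G_I\|^2$ over the level-$h$ intervals. Then
$$\mathcal S_{h+1}-\mathcal S_h=2\sum_{\text{level-}h\text{ pairs}}G_{I^-}\bullet G_{I^+},\qquad\mathcal S_H=\|G_{\rm block}\|^2.\tag{3}$$
So a large block gradient forces left halves to predict right halves at some level. The agents exploit one random pair per level, and compensate for the sampling by a factor $n_h$. For $1\le h\le H-1$, their step sizes and precisions are given by
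$$\eta_{H-1}=\eta,\qquad\eta_{h-1}=\big(1+2^{-h/2}+\Lambda^{-1}\big)\eta_h,\qquad q_h=\frac1{\eta\sqrt{\ell n_h}}.\tag{4}$$
Finer levels use slightly larger steps, so that each level pays the expenses of the level above it.

---

**Algorithm 1** Channel-Free Distributed Online LQ Control

**Require:** horizon $T$, spanning tree, model parameters, shared seed.

**Initialize:** a common $\Theta_1\in\mathcal C$.

**For** each block $b=1,2,\dots$, until round $T$:

1. Apply (2) in every round, with $K_t=K(\Theta_b)$ and $M_t=\sum_{h=1}^{H_b-1}M_t^{(h)}$.
2. For each level $h=1,\dots,H_b-1$, using fresh randomness from the seed:
   - Draw one sibling pair $(I^-,I^+)$ uniformly.
   - In the first slot of $I^+$, apply Lemma 3 to $\{G_{i,I^-}\}$ with $q=q_h$, and obtain $\widehat G_h$.
   - Set $M_t^{(h)}=-\eta_hn_h\widehat G_h$ in the rest of $I^+$, and $M_t^{(h)}=0$ elsewhere.
3. If another block follows, use the last slot to add the matrices $\lfloor\sum_{t\le t_{b+1}-D}L_{i,t}\rfloor$ exactly, with entrywise rounding. Divide the result by $mt_{b+1}$ and project it onto $\mathcal C$ to obtain $\Theta_{b+1}$.

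---

No slot is used twice. Indeed, number the slots of a block from $0$. Level $h\ge1$ uses an odd multiple of $2^h$, while step 3 uses slot $2^{H_b}-1$. If a bit is decoded wrongly, each agent simply continues with its own copy of the common variables.

### B. Theoretical Result: Regret Bounds

**Theorem 4.** For $T\ge\max\{m,16\}$, every admissible cost sequence and every agent $j$, Algorithm 1 satisfies
$$\mathrm{Regret}_T^j(\mathcal A)\lesssim m\log m\,\log^3T+m\Delta\log^2T\log\log T.$$

**Theorem 5.** There are positive constants $c,c',T_0$, independent of the network, such that for all $T\ge T_0$,
$$\mathfrak R_T\ge c\,\frac{m}{d_{\max}}\log^3T-c'm.$$

**Corollary 6.** For every stabilizable $(A,B)$ with $A\ne0$ and $B\ne0$, and every fixed connected network with $m\ge2$,
$$\mathfrak R_T=\Theta(\log^3T)\qquad\text{as }T\to\infty.$$

The three logarithms in Theorem 4 count the doublings of time, the blocks per doubling, and the levels per block. For a fixed network, each level of each block leaves a constant expense that the corrections do not recover.

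The third power is caused by the missing channel. With free real-valued messages, one can take $D=O(\Delta)$, blocks of one slot, and $M_t=0$. Parts (II) and (III) of the proof of Theorem 4 then give regret $O(m\Delta\log T)$.

## IV. Conclusion

We studied distributed online LQ control when agents can influence each other only through their observed states. For uniformly positive definite network costs, the minimax individual regret on a fixed network is $\Theta(\log^3T)$, with all signalling effort included. The guarantee is in expectation, for costs fixed in advance, and it uses a shared seed and exact measurements of neighboring states. We have not treated noisy measurements, adversaries that react to the states, or network costs without uniform curvature. The exact dependence on the graph also remains open.

## Appendix

***Proof of Lemma 1:*** Let $Z=\mathrm{diag}(Q,R)$, $K'=K(Z/t)$, $Y=K'-K$ and $g=g(K;Z)$. Subtracting the Lyapunov equations of $P_{K'}(Z)$ and $P_K(Z)$ gives
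$$f(K';Z)-f(K;Z)=X_{K'}\bullet\big(Y^\top g+g^\top Y+Y^\top(R+B^\top P_K(Z)B)Y\big).$$
Since $R\succeq\mu tI$, completing the square shows that the matrix in parentheses is at least $-g^\top g/(\mu t)$. Take $c_1=\max_{\Theta\in\mathcal C}\|X_{K(\Theta)}\|_2/\mu$. ∎

***Proof of Lemma 2:*** Let $\zeta_r$ be the noise in the $r$-th round. Whatever the earlier guess was, the guess after round $r$ can be wrong only if $|\zeta_r|\ge2^{r-1}$. This proves the second claim, since $2^{\nu-1}\ge\Lambda$. It also gives $\|s_r\|_{L^2}\le2^r\Pr(|\zeta_{r-1}|\ge2^{r-2})^{1/2}$ for $r\ge2$. These bounds are summable, and $|s_1|\le2$. ∎

***Proof of Lemma 3:*** Agent $i$ rounds each entry of $G_i/q$ up or down at random, without bias, and obtains an integer matrix $N_i$. The sum $N=\sum_iN_i$ satisfies
$$\mathrm EN=mG/q,\qquad\|N\|_\infty\le m(1+\|G\|/q).$$
We condition on the matrices $N_i$ and estimate $N$.

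*Tests.* For $l,r\ge1$, let $\mathcal V_l=\{V\in\mathbb Z^{k\times d}:\|V\|_\infty\le m^l\}$, and set
$$p=\lceil\log|\mathcal V_l|\rceil+l+2r+2,\qquad\mathsf M=m2^p.$$
Test $(l,r)$ draws a fresh uniform $\Omega\in[0,1]^{k\times d}$ from the seed and computes $Y=\sum_i\lfloor\mathsf M\,\Omega\bullet N_i\rfloor\bmod\mathsf M$. Its length is $O(l\log m+r)$. A matrix $V$ *passes* if $Y/\mathsf M-\Omega\bullet V$ is within $2^{-p}$ of an integer.

Modulo one, $Y/\mathsf M$ is within $m/\mathsf M=2^{-p}$ of $\Omega\bullet N$, so $N$ always passes. If an integer matrix $V\ne N$ passes, then $\Omega\bullet(N-V)$ is within $2^{1-p}$ of an integer. This quantity is uniform modulo one, so the event has probability at most $2^{2-p}$. Hence some wrong element of $\mathcal V_l$ passes with probability at most $2^{-l}4^{-r}$.

*Stages.* Stage $r$ runs the tests $(1,r),(2,r),\dots$ until an element of the current box $\mathcal V_l$ passes. It returns a passing element $N^{(r)}$ with the smallest $\|\cdot\|_\infty$, breaking ties by a fixed rule. The stage ends no later than the first box containing $N$. Therefore
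$$\|N^{(r)}\|_\infty\le\|N\|_\infty,\qquad\Pr(N^{(r)}\ne N)\le4^{-r}.\tag{5}$$
The stage uses at most $l^*=2+\log(1+\|G\|/q)/\log m$ tests. Its length is at most a constant times
$$l^*(l^*\log m+r)\lesssim r\big(\log m+\|G\|^2/q^2\big).\tag{6}$$

*Output.* Draw an independent integer $\rho\ge1$ with $\Pr(\rho\ge r)=2^{1-r}$. Run stages $1,\dots,\rho$, and output $\widehat G=q\widehat N/m$, where
$$\widehat N=N^{(1)}+\sum_{r\ge2}\mathbf 1\{\rho\ge r\}\,2^{r-1}\big(N^{(r)}-N^{(r-1)}\big).$$
We make one modification. If the next test would bring the total length above $\Lambda$, the agents instead compute $N$ exactly, and set the current and all later $N^{(r)}$ equal to the result. This preserves (5), bounds the total length by $O(\Lambda)$, and increases it by at most a constant factor. Since $\mathrm E\rho^2<\infty$, the bound on the expected length follows from (6).

The sequence $(N^{(r)})_{r\ge1}$ can be defined independently of $\rho$, and it equals $N$ for $r>\Lambda$. Averaging over $\rho$ therefore gives $\mathrm E\widehat N=N$. By (5), the $r$-th term of $\widehat N$ has $L^2$ norm $O(2^{r/2}2^{-r}\|N\|)$, so $\|\widehat N\|_{L^2}\lesssim\|N\|$. Removing the conditioning gives the two moment claims.

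Finally, consider an arbitrary sequence of received bits. Every box used has at most $2^\Lambda$ elements, the exact sum has $O(\Lambda)$ bits, and the terms with $r>\Lambda+1$ vanish. Hence $\|\widehat N\|\le T^{O(1)}$. ∎

***Proof of Theorem 4:*** If $T\le D$, there is one block and no signalling, and the regret is $O(mD)$. So assume $T>D$. For the analysis, we complete the last block by setting $L_{i,t}=0$ for $t>T$. This changes neither the actions up to round $T$ nor the cost.

For $b\ge2$ we have $\delta t_b/(2\Lambda)\le\ell_b\le t_b$. It follows that
$$\#\{\text{blocks}\}\lesssim\Lambda^2/\delta,\qquad\sum_{b\ge2}\frac{\ell_b}{t_b}\lesssim\Lambda,\qquad H_b\le\Lambda.\tag{7}$$
Let $F_t=A+BK_t$. Any $l$ consecutive rounds meet at most $l/D+2$ blocks. Strong stability and the choice of $D$ then give
$$\|F_{t+l-1}\cdots F_t\|_2\le\kappa^{l/D+2}(1-\gamma)^l\le\kappa^2(1-\gamma)^{l/2}.\tag{8}$$
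Lemma 3 is applicable in step 2, because $\|G_{i,I}\|\lesssim\ell\le T$ and $1/q_h\le\eta\ell\lesssim1$.

**(I) Decoding errors.** Let $\mathcal B$ be the event that $|\zeta_{i,t}|\ge\Lambda$ for some $i$ and some $t\le T$. Then $\Pr(\mathcal B)\le2mT\exp(-\Lambda^2/2)$. Outside $\mathcal B$, Lemma 2 and induction on time show that every bit is decoded correctly.

On every outcome, each agent's own gains satisfy (8), its corrections have norm $T^{O(1)}$, and its signals are at most $4\Lambda$. Its total cost therefore has $L^2$ norm $T^{O(1)}$. By the Cauchy–Schwarz inequality, $\mathcal B$ contributes $O(1)$ to the expected cost.

Costs are nonnegative, so it suffices to analyze the execution in which every decoded bit is replaced by the true bit. In this execution, $\Theta_b$, $K_t$ and $G_I$ are deterministic. The matrices $M_t$, the bits and their sending times depend only on the seed.

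Let $Z_b=\sum_{t\le t_b}\bar L_t$. For each block $b\ge2$ we have $Z_b/t_b\in\mathcal C$. Since projection is nonexpansive, step 3 gives
$$\|t_b\Theta_b-Z_b\|\lesssim D.\tag{9}$$

**(II) Expansion of the cost.** Fix the seed and an agent $j$, whose index we omit. Let $\mathsf n$ be the number of bits that this agent sends, and put $s_0=0$. By Lemma 2,
$$\sum_t\|s_t\|_{L^2}\lesssim\mathsf n,\qquad\|s_t\|_{L^2}\lesssim1.$$
Let $z_t^\circ$ be the trajectory under $u_t=K_tx_t$ with the same noise, and let $\tilde z_t=z_t-z_t^\circ$. Then $\tilde x_1=0$, $\tilde x_{t+1}=F_t\tilde x_t+Bv_t$ and $\tilde u_t=K_t\tilde x_t+v_t$, where
$$v_t=M_tW^{-1}w_{t-1}+v_t',\qquad v_t'=M_tW^{-1}Be\,s_{t-1}+e\,s_t.$$
We bound the three terms of
$$z_t^\top\bar L_tz_t=(z_t^\circ)^\top\bar L_tz_t^\circ+2(z_t^\circ)^\top\bar L_t\tilde z_t+\tilde z_t^\top\bar L_t\tilde z_t.$$

*First term.* The covariance $X_t^\circ$ of $x_t^\circ$ satisfies
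$$X^\circ_{t+1}-X_{K_{t+1}}=F_t(X_t^\circ-X_{K_t})F_t^\top+X_{K_t}-X_{K_{t+1}}.$$
By (9), consecutive estimates satisfy $\|\Theta_{b+1}-\Theta_b\|\lesssim\ell_b/t_b$ for $b\ge2$. Smoothness of $K(\cdot)$, together with (7) and (8), gives $\sum_t\|X_t^\circ-X_{K_t}\|\lesssim\Lambda$. The first term therefore contributes
$$\sum_bf(K^b;Z_{b+1}-Z_b)+O(\Lambda).$$

*Third term.* By (8), its contribution is at most a constant times
$$\sum_t\mathrm E\|v_t\|^2\lesssim\sum_t\|M_t\|^2+\mathsf n.$$

*Second term.* This term is linear in $(v_t)$. By (8) and $\|z_t^\circ\|_{L^2}\lesssim1$, the inputs $v_t'$ contribute at most a constant times
$$\sum_t\|v_t'\|_{L^2}\lesssim\sum_t\|M_t\|^2+\mathsf n.$$
For the remaining inputs, set $P_t=0$ for $t>T$, and define
$$P_t=\bar Q_t+K_t^\top\bar R_tK_t+F_t^\top P_{t+1}F_t,\qquad g_t=\bar R_tK_t+B^\top P_{t+1}F_t.$$
For $t'\ge t$ we have $\mathrm E[x_{t'}^\circ w_{t-1}^\top]=F_{t'-1}\cdots F_tW$. So the input $M_tW^{-1}w_{t-1}$ contributes $2M_t\bullet(\bar R_tK_t)$ in round $t$, and $2M_t\bullet(B^\top P_{t+1}F_t)$ in all later rounds together. Its total contribution is $2M_t\bullet g_t$.

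Averaging over the seed, we obtain
$$\frac{J_T^j}m\le\sum_bf(K^b;Z_{b+1}-Z_b)+\mathrm E\Big[2\sum_tM_t\bullet g_t+c_2\sum_t\|M_t\|^2+c_2\mathsf n\Big]+O(\Lambda),\tag{10}$$
where $c_2$ does not depend on $\delta$.

We also need to relate $g_t$ to $G_I$. By (8), the matrices $P_t$ and $g_t$ are bounded. Let $I$ be an interval in block $b$, and write $K=K^b$, $F=A+BK$ and $\mathsf P=\sum_{t\in I}P_{t+1}$. Summing the recursion for $P_t$ over $I$ gives
$$\mathsf P-F^\top\mathsf PF=\sum_{t\in I}(\bar Q_t+K^\top\bar R_tK)+O(1).$$
Hence $\mathsf P=P_K(\sum_{t\in I}\bar L_t)+O(1)$, and
$$\sum_{t\in I}g_t=G_I+O(1).\tag{11}$$

**(III) The loss from frozen gains.** State covariances converge geometrically under every $K\in\Pi$, so
$$\frac{J_T(K)}m\ge\phi\Big(\sum_{t\le T}\bar L_t\Big)-O(1).$$
Since $f(K^b;Z_b)\ge\phi(Z_b)$, we have
$$f(K^b;Z_{b+1}-Z_b)-\phi(Z_{b+1})+\phi(Z_b)\le f(K^b;Z_{b+1})-\phi(Z_{b+1}).$$
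For $b=1$ the right-hand side is $O(D)$.

For $b\ge2$, let $G^b$ denote $G_I$ for the whole block. Equations (1) and (9) give $g(K^b;Z_{b+1})=G^b+O(D)$. Moreover, $Z_{b+1}\in t\mathcal C$ with $t=\min\{t_{b+1},T\}\ge t_b$. By Lemma 1, the right-hand side is at most $(2c_1/t_b)\|G^b\|^2+O(D^2/t_b)$. Summing over blocks and using $D\le\ell_b$ and (7), we get
$$\sum_bf(K^b;Z_{b+1}-Z_b)-\inf_{K\in\Pi}\frac{J_T(K)}m\le\sum_{b\ge2}\frac{2c_1}{t_b}\|G^b\|^2+O(D\Lambda).\tag{12}$$

**(IV) The corrections recover this loss.** Fix a block $b\ge2$, and let $\Psi_b$ be its contribution to the expectation in (10). We claim that
$$\eta\|G^b\|^2+\Psi_b\le c\,(\eta\ell D+\Lambda\log m).\tag{13}$$
Step 3 contributes $O(\Lambda)$ bits. If $H\le1$, there are no corrections and $\|G^b\|^2\lesssim\ell D$, so (13) holds.

Now let $H\ge2$. Then $\ell\le\delta t_b/\Lambda$, so $\eta\ell\le2c_1\delta/\Lambda$. Also, (4) and $H\le\Lambda$ give $\eta\le\eta_h\le31\eta$ for $0\le h\le H-1$.

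*Linear terms.* Each level-$h$ pair is selected with probability $1/n_h$, the estimate $\widehat G_h$ is unbiased, and $g_t$ is deterministic. By (11), the sum of $g_t$ over $I^+$ without its first slot is $G_{I^+}+O(D)$. Therefore
$$\mathrm E\Big[2\sum_tM_t^{(h)}\bullet g_t\Big]=-2\eta_h\sum_{\text{pairs}}G_{I^-}\bullet\big(G_{I^+}+O(D)\big).$$
We use (3) and the inequality $2cD\|G_{I^-}\|\le2^{-h/2}\|G_{I^-}\|^2+2^{h/2}c^2D^2$. The right-hand side is then at most
$$-\eta_h\mathcal S_{h+1}+\eta_h(1+2^{-h/2})\mathcal S_h+O(2^{-h/2}\eta\ell D).\tag{14}$$

*Quadratic terms.* For fixed $t$, the matrices $M_t^{(h)}$ are independent, and $M_t^{(h)}$ is nonzero with probability at most $1/n_h$. Thus $\|\mathrm EM_t^{(h)}\|^2\le\mathrm E\|M_t^{(h)}\|^2/n_h$. Since $\sum_h1/n_h\le2$,
$$\mathrm E\|M_t\|^2\le\sum_h\mathrm E\|M_t^{(h)}\|^2+\Big\|\sum_h\mathrm EM_t^{(h)}\Big\|^2\le3\sum_h\mathrm E\|M_t^{(h)}\|^2.$$
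The selected pair satisfies $\mathrm E\|G_{I^-}\|^2\le\mathcal S_h/n_h$, and its correction lasts at most $\ell/(2n_h)$ rounds. By Lemma 3 and (4),
$$\sum_t\mathrm E\|M_t^{(h)}\|^2\lesssim\ell\eta^2n_h\Big(\frac{\mathcal S_h}{n_h}+q_h^2\Big)=\ell\eta^2\mathcal S_h+1.\tag{15}$$

*Bits.* By Lemma 3, the expected number of bits sent at level $h$ is at most a constant times
$$\log m+\frac{\mathcal S_h}{n_hq_h^2}=\log m+\ell\eta^2\mathcal S_h.\tag{16}$$

The constants in (15) and (16) do not depend on $\delta$. Since $\eta\ell\le2c_1\delta/\Lambda$, we can fix $\delta$ so that these two expenses contribute at most $\eta\mathcal S_h/\Lambda+O(\log m)$ to $\Psi_b$. Adding (14) and using (4), level $h$ contributes at most
$$-\eta_h\mathcal S_{h+1}+\eta_{h-1}\mathcal S_h+O\big(2^{-h/2}\eta\ell D+\log m\big).$$
The sum over $h=1,\dots,H-1$ telescopes to
$$-\eta\mathcal S_H+\eta_0\mathcal S_1+O(\eta\ell D+\Lambda\log m).$$
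Since $\mathcal S_H=\|G^b\|^2$ and $\mathcal S_1\lesssim2^HD^2=\ell D$, this proves (13).

Combining (7), (10), (12) and (13) gives
$$\mathrm{Regret}_T^j(\mathcal A)\lesssim m\big(D\Lambda+\Lambda^3\log m\big).$$
The theorem follows from $D=O(\Delta\Lambda\log\Lambda)$. ∎

***Proof of Theorem 5:*** Fix a channel-free algorithm. We construct a random admissible cost sequence and bound the regret averaged over this sequence and over the agents.

**(I) A direction that changes the optimal gain.** There is an interior point $\Theta^*$ of $\mathcal C$ with $K^*:=K(\Theta^*)\ne0$. Suppose otherwise. Then $A$ is stable, and (1) gives $B^\top P_0(L)A=0$ on an open set of matrices $L$, where $P_0$ is $P_K$ for $K=0$. By linearity this holds for all $L$. Taking $Q=P-A^\top PA$ shows that $B^\top PA=0$ for every symmetric $P$.

Choose nonzero vectors $y$ and $y'$ in the ranges of $A$ and $B$, respectively, and let $P=yy'^\top+y'y^\top$. Then $y'^\top Py>0$, a contradiction.

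Now define
$$\Gamma=\mathrm{diag}(-K^{*\top}K^*,\,I),\qquad\Theta_\theta=\Theta^*+\theta\Gamma,\qquad K_\theta=K(\Theta_\theta).$$
We have $P_{K^*}(\Gamma)=0$, so $g(K^*;\Gamma)=K^*\ne0$. By (1),
$$(\theta-\theta')\,g(K_{\theta'};\Gamma)=g(K_{\theta'};\Theta_\theta)-g(K_\theta;\Theta_\theta).$$
The map $K(\cdot)$ is continuous, and $g$ is smooth near $K^*$. Hence there is a constant $\beta>0$ such that, for $|\theta|,|\theta'|\le2\beta$,
$$\Theta_\theta\in\mathcal C,\qquad\|K_\theta-K_{\theta'}\|\gtrsim|\theta-\theta'|.\tag{17}$$

**(II) The cost sequence.** Let $n=\lfloor T^{1/4}\rfloor$ and $\tau=\lfloor T/n\rfloor\ge n^3$. Split $[T]$ into $n$ consecutive *phases* with lengths between $\tau$ and $2\tau$.

Let $\xi_0,\dots,\xi_n$ be independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. For a number $\epsilon\in(0,1]$ chosen below, set
$$\vartheta=\frac\epsilon{\sqrt\tau}\xi_0,\qquad\psi_r=\frac\epsilon{\sqrt\tau}\sum_{l=1}^r\frac{\xi_l}{r-l+1},\qquad\theta_r=\vartheta+\psi_r.$$
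All these variables are bounded in absolute value by $\bar\theta=(2+\ln n)/\sqrt\tau$. We choose $T_0$ so that $\bar\theta\le\beta$ and $\bar\theta\|\Gamma\|_2\le\mu/4$ for $T\ge T_0$.

Next we hide $\theta_r$ from every single agent. Let $\chi_i=1$ for $\lfloor m/2\rfloor$ of the agents, and $\chi_i=-\lfloor m/2\rfloor/\lceil m/2\rceil$ for the others. Then $\sum_i\chi_i=0$ and $1/2\le|\chi_i|\le1$. Let the masks $\omega_1,\dots,\omega_n$ be uniform on $[-\beta,\beta]$ and independent of each other and of everything else. For $t$ in phase $r$, define
$$L_{i,t}=\Theta^*+(\theta_r+\chi_i\omega_r)\Gamma.$$
These costs are admissible, and $\bar L_t=\Theta_\vartheta+\psi_r\Gamma$.

Let $z^\vartheta_{j,t}$ be the trajectory of the gain $K_\vartheta\in\Pi$ driven by the noise of agent $j$. Put
$$\tilde z_{j,t}=z_{j,t}-z_{j,t}^\vartheta,\qquad V_j=\sum_t\mathrm E\|\tilde z_{j,t}\|^2.$$
Expectations now include the random costs. We may assume that every $V_j$ is finite, since otherwise the averaged regret is infinite. Note that
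$$u_{j,t}-K_\vartheta x_{j,t}=\tilde u_{j,t}-K_\vartheta\tilde x_{j,t},\qquad\text{so}\qquad\sum_t\mathrm E\|u_{j,t}-K_\vartheta x_{j,t}\|^2\lesssim V_j.\tag{18}$$

**(III) What an agent can learn about $\psi$.** Fix $j$. Let $\mathcal G_r$ be generated by $\xi_0$, the seed, and all observations of agent $j$ through the end of phase $r$. Let $\xi=(\xi_1,\dots,\xi_n)$. We first bound the mutual information:
$$I(\xi;\mathcal G_n)\lesssim1+\sum_{i\in\mathcal N_j}V_i.\tag{19}$$

Mutual information is at most the expected Kullback–Leibler divergence between the law of the observations given $\xi$ and any reference law that does not depend on $\xi$. We use the following reference law:

- The variable $\xi_0$, the seed, the initial states and the transitions of agent $j$ keep their true laws.
- Each neighbor moves independently according to $\mathcal N((A+BK_\vartheta)x_{i,t},W)$.
- The scalar $\theta_r+\chi_j\omega_r$ that specifies the local cost in phase $r$ is replaced by a uniform variable on $[-|\chi_j|\beta-\bar\theta,\ |\chi_j|\beta+\bar\theta]$.

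Apply the chain rule in temporal order. When a new local cost is revealed, $\omega_r$ is independent of $\xi$ and of the past. This step contributes $\ln(1+\bar\theta/(|\chi_j|\beta))\le2\bar\theta/\beta$, so all phases together contribute $O(n\bar\theta)=O(1)$.

Given $\xi$ and the full past of the network, the next states are independent Gaussian vectors with covariance $W$. By convexity of the divergence, the transitions in round $t$ contribute at most
$$\frac12\sum_{i\in\mathcal N_j}\mathrm E\big\|W^{-1/2}B(u_{i,t}-K_\vartheta x_{i,t})\big\|^2.$$
Together with (18), this proves (19).

Let $\Xi_r=\mathrm E[\xi\mid\mathcal G_r]$. Hoeffding's lemma gives $\ln\mathrm E\exp(\lambda^\top\xi)\le\|\lambda\|^2/2$ for all $\lambda\in\mathbb R^n$. Apply the variational inequality $\mathrm E_{\mathbb Q}\varphi\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\mathrm E_{\mathbb P}\exp(\varphi)$ with the posterior as $\mathbb Q$, the prior as $\mathbb P$, and $\varphi(\xi)=\Xi_n^\top\xi$. Taking expectations gives
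$$\mathrm E\|\Xi_n\|^2\le2I(\xi;\mathcal G_n).\tag{20}$$

We have $\Xi_0=0$, and $\xi_l$ is independent of $\mathcal G_r$ for $l>r$. So the martingale increment $y^{(r)}=\Xi_r-\Xi_{r-1}$ is supported on the coordinates $l\le r$. Let $\hat\psi_s=\mathrm E[\psi_s\mid\mathcal G_s]$. By orthogonality of martingale increments,
$$\tau\sum_{s=1}^n\mathrm E\hat\psi_s^2=\epsilon^2\sum_{r=1}^n\mathrm E\sum_{s=r}^n\Big(\sum_{l\le r}\frac{y_l^{(r)}}{(s-r)+(r-l)+1}\Big)^2.$$
Hilbert's inequality [23] states that the matrix $(1/(i+i'+1))_{i,i'\ge0}$ has operator norm at most $\pi$. The right-hand side is therefore at most $\pi^2\epsilon^2\sum_r\mathrm E\|y^{(r)}\|^2=\pi^2\epsilon^2\mathrm E\|\Xi_n\|^2$. By (19) and (20),
$$\tau\sum_{r=1}^n\mathrm E\hat\psi_r^2\lesssim\epsilon^2\Big(1+\sum_{i\in\mathcal N_j}V_i\Big).\tag{21}$$

**(IV) Deviating from $K_\vartheta$ does not pay.** We omit the index $j$ on trajectories. Comparing with $K_\vartheta$ gives
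$$\frac{\mathrm E\,\mathrm{Regret}_T^j}m\ge\mathrm E\sum_t\Big[\tilde z_t^\top\Theta_\vartheta\tilde z_t+2(z_t^\vartheta)^\top\Theta_\vartheta\tilde z_t\Big]+\mathrm E\sum_r\psi_r\sum_{t\in\text{phase }r}\Big[\tilde z_t^\top\Gamma\tilde z_t+2(z_t^\vartheta)^\top\Gamma\tilde z_t\Big].\tag{22}$$
The two quadratic terms together contribute at least $3\mu V_j/4$.

For the first cross term, write $\Theta_\vartheta=\mathrm{diag}(Q,R)$, $K=K_\vartheta$, $F=A+BK$ and $P=P_K(\Theta_\vartheta)$. Equation (1) and the Lyapunov equation give $K^\top R=-F^\top PB$ and $Q=P-F^\top PA$. Hence
$$(z_t^\vartheta)^\top\Theta_\vartheta\tilde z_t=(x_t^\vartheta)^\top P\tilde x_t-(Fx_t^\vartheta)^\top P\tilde x_{t+1},\qquad\tilde x_{t+1}=A\tilde x_t+B\tilde u_t.$$
The noise $w_{j,t}=x_{t+1}^\vartheta-Fx_t^\vartheta$ is independent of $(\vartheta,\tilde x_{t+1})$, and $\tilde x_1=0$. So the expectations telescope, and this cross term equals
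$$-2\,\mathrm E\,(Fx_T^\vartheta)^\top P(A\tilde x_T+B\tilde u_T)\ge-\frac\mu4V_j-c.$$

For the second cross term, $z_t^\vartheta$ and $\tilde z_t$ are $\mathcal G_r$-measurable for $t$ in phase $r$, because the agent can recover its own past noise. We may therefore replace $\psi_r$ by $\hat\psi_r$. Let $Y_r=\sum_{t\in\text{phase }r}\|z_t^\vartheta\|^2$. By the Cauchy–Schwarz inequality, the term is at least
$$-2\|\Gamma\|_2\,V_j^{1/2}\Big(\sum_r\mathrm E[\hat\psi_r^2Y_r]\Big)^{1/2}.$$
Strong stability gives
$$Y_r\le Y_r':=c\sum_{t\in\text{phase }r}\ \sum_{t'<t}(1-\gamma)^{t-1-t'}\|w_{j,t'}\|^2.$$
This is a combination of independent variables whose weights are bounded and have sum $O(\tau)$. Its mean and variance are thus $O(\tau)$, and
$$\mathrm E[\hat\psi_r^2Y_r]\le\mathrm EY_r'\cdot\mathrm E\hat\psi_r^2+\epsilon^2\bar\theta^2\,\mathrm E|Y_r'-\mathrm EY_r'|\lesssim\tau\,\mathrm E\hat\psi_r^2+\epsilon^2\bar\theta^2\sqrt\tau.$$
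Here we used $|\hat\psi_r|\le\epsilon\bar\theta$. Since $n\bar\theta^2\sqrt\tau\lesssim1$, equations (21) and (22) yield
$$\frac{\mathrm E\,\mathrm{Regret}_T^j}m\ge\frac\mu2V_j-c\,\epsilon\,V_j^{1/2}\Big(1+\sum_{i\in\mathcal N_j}V_i\Big)^{1/2}-c.$$

Let $V=\sum_jV_j$. Another application of the Cauchy–Schwarz inequality gives
$$\sum_jV_j^{1/2}\Big(1+\sum_{i\in\mathcal N_j}V_i\Big)^{1/2}\le\sqrt{V(m+d_{\max}V)}\le\sqrt{d_{\max}}\,(V+m).$$
Choose $\epsilon=c_3/\sqrt{d_{\max}}$ with a small enough constant $c_3$. Then
$$\frac1m\sum_j\mathrm E\,\mathrm{Regret}_T^j\ge\frac\mu4V-cm.\tag{23}$$

**(V) Deviations are unavoidable.** Let $\mathsf e_r=\mathrm E\,\mathrm{Var}(\vartheta\mid\theta_1,\dots,\theta_r)$. For $t$ in phase $r$, the pair $z_{j,t}$ is a function of $\theta_1,\dots,\theta_r$, the masks, the noise and the seed. The last three are independent of $(\xi_0,\dots,\xi_n)$.

Let $\vartheta'$ be a fresh draw from the conditional law of $\vartheta$ given $\theta_1,\dots,\theta_r$. Then
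$$\mathrm E\|u_{j,t}-K_\vartheta x_{j,t}\|^2\ge\frac12\mathrm E\|(K_\vartheta-K_{\vartheta'})x_{j,t}\|^2\ge\frac{\lambda_{\min}(W)}2\mathrm E\|K_\vartheta-K_{\vartheta'}\|^2\gtrsim\mathsf e_r.$$
The first inequality bounds a squared error by a conditional variance. The second holds because $w_{j,t-1}$ is independent of $(\vartheta,\vartheta',x_{j,t}-w_{j,t-1})$. The third is (17). By (18),
$$V_j\gtrsim\tau\sum_{r=1}^n\mathsf e_r.\tag{24}$$

It remains to bound $\mathsf e_r$. Define $\alpha_0,\alpha_1,\dots$ by
$$\sum_{l\ge0}\alpha_ly^l=\int_0^1(1-y)^{-x}\,dx=\frac{y}{-(1-y)\ln(1-y)}.$$
Then $\alpha_l=\int_0^1x(x+1)\cdots(x+l-1)\,dx/l!$, which is positive and nonincreasing in $l$. Multiplying the series by $-\ln(1-y)/y=\sum_{l\ge0}y^l/(l+1)$ gives
$$\sum_{l=1}^r\frac{\alpha_{l-1}}{r-l+1}=1,\qquad\text{and hence}\qquad\alpha_{r-1}\le\frac1{\ln(r+1)}.$$
The same identity shows that
$$\theta_r=\frac\epsilon{\sqrt\tau}\sum_{l=1}^r\frac{\alpha_{l-1}\xi_0+\xi_l}{r-l+1}.$$
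Observing $\theta_1,\dots,\theta_r$ is therefore equivalent to observing $\alpha_{l-1}\xi_0+\xi_l$ for $l\le r$.

The van Trees inequality [24] bounds the Bayes squared error from below by the reciprocal of the sum of the Fisher informations of the prior and of the data. The density $\cos^2(\pi x/2)$, extended by zero, is continuously differentiable and has Fisher information $\pi^2$. Thus
$$\mathsf e_r\ge\frac{\epsilon^2}{\tau\pi^2\big(1+\sum_{l=1}^r\alpha_{l-1}^2\big)}\gtrsim\frac{\epsilon^2}\tau\cdot\frac{\ln^2(r+1)}r.$$
Substituting in (24) gives $V_j\gtrsim\epsilon^2\ln^3n\gtrsim\log^3T/d_{\max}$ for every $j$. By (23), the regret averaged over agents and cost sequences is at least $c\,m\log^3T/d_{\max}-c'm$. The worst case over agents and deterministic admissible sequences is at least this average. ∎
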